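# The exact cost of computing Karush-Kuhn-Tucker points of smooth interval-valued robust problems with preconcave uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao and Bin showed that the robust Karush-Kuhn-Tucker (KKT) conditions remain valid when concavity in the uncertain parameter is weakened to preconcavity. We determine the computational price of this weakening for data with Lipschitz gradients and compact convex uncertainty sets. We ask for a feasible point with stationarity error $\varepsilon$ and complementarity error of order $\varepsilon^2$. In sufficiently high dimension, every randomized first-order method needs $\Omega(\varepsilon^{-4})$ oracle calls, even if it can evaluate the invexity kernel. The bound already holds for minimax problems, where the exponent under concavity is $3$. For a fixed number of constraints, a deterministic method matches the bound, in all parameters, up to a constant factor.

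**Keywords:** Karush-Kuhn-Tucker conditions, robust optimization, preconcavity, interval-valued function, oracle lower bound

**MSC 2020:** 90C17, 90C26, 90C46, 90C60

## 1 Introduction

A robust constraint must hold for every scenario in an uncertainty set [3]. Lee and Son [2] showed that, if the constraints are concave in the scenario, then the KKT conditions need only one scenario per constraint. Zhao and Bin [1] replaced concavity by preconcavity with respect to an arbitrary kernel, in the sense of Weir and Mond [4]. They also allowed the interval-valued objectives of Wu [5]. Their problem is

$$
(\mathrm{IVROP})\qquad \inf\ f(x)=[f^L(x),f^U(x)]\quad\text{s.t.}\quad g_i(x,v_i)\le 0,\quad \forall v_i\in V_i,\ i=1,\dots,m. \tag{1.1}
$$

The optimality conditions have the same form under both hypotheses. One may therefore hope that the efficient methods for concave uncertainty extend to preconcave uncertainty as well. We prove that their rate does not extend, and we find the best rate that remains.

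Let the gradients be $\ell$-Lipschitz, let the $V_i$ be compact convex sets of diameter at most $D$, and let a feasible point with objective gap at most $\Delta$ be given. For fixed $m$, small $\varepsilon$ and unrestricted dimension, the worst-case number of oracle calls needed to find an $\varepsilon$-KKT point (Definition 2.3) is

$$
\Theta\big(\ell^3D^2\Delta\,\varepsilon^{-4}\big). \tag{1.2}
$$

Three special or neighboring cases place this result in the literature.

**Case 1.** If there are no constraints and $f^L=f^U$, the task is to find a point with small gradient. Carmon, Duchi, Hinder and Sidford [6] proved that the optimal order is $\ell\Delta\varepsilon^{-2}$.

**Case 2.** Take the decision $(x,t)$, a constant $K>0$, the objective $[Kt,Kt+1]$ and the single constraint $g(x,v)-Kt\le0$. Then (1.1) becomes

$$
\inf_x\ \phi(x),\qquad \phi(x)=\max_{v\in V}g(x,v). \tag{1.3}
$$

If $g(x,\cdot)$ is concave, an $\varepsilon$-stationary point of the Moreau envelope of $\phi$ can be found with $O(\varepsilon^{-3})$ calls, up to logarithms [7,8]. Lower bounds for this class were obtained recently; with exact gradients the order is $\ell^2D\Delta\varepsilon^{-3}$ (see [9,10]). We know of no larger earlier lower bound for smooth preconcave problems. Our hard problems have the form (1.3), and our bound also holds for the Moreau criterion (Remark 3.5).

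**Case 3.** Concavity in (1.3) can instead be replaced by a Łojasiewicz-type inequality. Upper bounds of this kind are given in [11]. Lower bounds under the Polyak-Łojasiewicz inequality are due to Yue, Fang and Lin [12] for a single function, and to Pan and Li [13] for minimax problems with an unconstrained inner variable. Such an inequality is infinitesimal and concerns one decision at a time. Preconcavity requires an exact inequality along a whole segment, and the same segment must serve all decisions. Meeting this requirement is the main point of our construction.

Our lower bound uses the chain function and the hiding argument of [6], together with the idea of inserting dual chains between primal coordinates [14,15]. The new ingredient is Lemma 3.2. Our upper bound combines the method of centers [16], an inverse barrier [17], Frank-Wolfe steps [18] and averaging of lower models [19]. It is included to show that the lower bound is sharp.

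## 2 Preliminaries

All norms are Euclidean, $t_+=\max\{t,0\}$, and inequalities between vectors are coordinatewise. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A function is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz. On a convex domain this implies

$$
|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac{\ell}{2}\|y-x\|^2. \tag{2.1}
$$

If $h\ge0$ is $\ell$-smooth on all of $\mathbb R^n$, then taking $y=x-\nabla h(x)/\ell$ gives

$$
\|\nabla h(x)\|^2\le2\ell h(x). \tag{2.2}
$$

In particular, $\sqrt h$ is then $\sqrt{\ell/2}$-Lipschitz.

**Definition 2.1.** A set $V\subset\mathbb R^p$ is *invex* with kernel $\eta:V\times V\to\mathbb R^p$ if $v+\tau\eta(v',v)\in V$ for all $v,v'\in V$ and $\tau\in[0,1]$. A function $h$ on $V$ is *preconcave* with this kernel if, for all such $v,v',\tau$,

$$
h(v+\tau\eta(v',v))\ge(1-\tau)h(v)+\tau h(v').
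$$

We use the following case of the minimax theorem.

**Theorem 2.2.** ([20]) *Let $l_1,\dots,l_k$ be continuous convex functions on a compact convex set $B$, and let $a\in\mathbb R$. If $\max_i l_i\ge a$ on $B$, then some convex combination of the $l_i$ is at least $a$ on $B$.*

**Definition 2.3.** Let the data of (1.1) be $\ell$-smooth. A feasible point $x$ is an *$\varepsilon$-KKT point* if there are $v_i\in V_i$ and nonnegative numbers $\lambda^L,\lambda^U,\lambda_1,\dots,\lambda_m$ with sum $1$ such that

$$
\Big\|\lambda^L\nabla f^L(x)+\lambda^U\nabla f^U(x)+\sum_{i=1}^m\lambda_i\nabla_xg_i(x,v_i)\Big\|\le\varepsilon,\qquad
\sum_{i=1}^m\lambda_i|g_i(x,v_i)|\le\frac{\varepsilon^2}{\ell}. \tag{2.3}
$$

For $\varepsilon=0$, this is the Fritz John form of the condition that [1, Theorem 3.1] establishes at nondominated solutions. There $\lambda^L+\lambda^U>0$ under the extended nonsmooth Mangasarian-Fromovitz constraint qualification (ENMFCQ), which asks for a common direction of strict descent for the active constraints. In our hard problems, (2.3) forces $\lambda^L+\lambda^U\ge1/4$. The two tolerances are linked as in (2.2): a value error of $\varepsilon^2/\ell$ corresponds to a gradient error of order $\varepsilon$.

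**Definition 2.4.** A *method* knows the sets $V_i$, the parameters $\ell,D,\Delta,\varepsilon$ and a feasible starting point. It learns the remaining data through calls of two kinds.

- An *evaluation call* at $(x,v_1,\dots,v_m)$, where $v_i\in V_i$ and $x$ need not be feasible, returns the values and full gradients of $f^L$, $f^U$ and all $g_i$.
- A *kernel call* at $v,v'\in V_i$ returns $\eta_i(v',v)$.

The calls and the output may depend on all earlier answers and on a random seed. Only calls are counted.

**Example 2.1.** Let $V=[0,1]^3$, $\psi(v)=v_1v_2+(1-v_1)v_3$ and $g(x,v)=h_0(x)+\psi(v)h_1(x)$. With $\eta(v',v)=(0,\psi(v')-v_2,\psi(v')-v_3)$, every $g(x,\cdot)$ is preconcave. It is not concave when $h_1(x)\ne0$. The segment from $v$ need not end at $v'$, and our construction exploits this freedom.

## 3 Sharp bounds for computing robust KKT points with an interval-valued objective

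**Assumptions:**

(H1) Each $V_i\subset\mathbb R^{p_i}$ is nonempty, compact and convex, has diameter at most $D$, and is invex with a kernel $\eta_i$. For every $x\in\mathbb R^n$, the function $g_i(x,\cdot)$ is preconcave with this kernel.

(H2) The functions $f^L,f^U$ are $\ell$-smooth on $\mathbb R^n$, and each $g_i$ is $\ell$-smooth on $\mathbb R^n\times V_i$.

(H3) The starting point $x_0$ is feasible, and $f^L(x)\ge f^L(x_0)-\Delta$ for all feasible $x$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\ell,D,\Delta>0$ and $0<\varepsilon\le c\min\{\ell D,\sqrt{\ell\Delta}\}$, and put $\mathcal N=\ell^3D^2\Delta\varepsilon^{-4}$.*

*(i) There is a finite family of problems satisfying (H1)–(H3) such that every randomized method making at most $c\mathcal N$ calls fails, on some member and with probability at least $9/10$, to output an $\varepsilon$-KKT point. These problems have the form in Case 2, satisfy the ENMFCQ at every feasible point, and have dimensions polynomial in $\mathcal N$.*

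*(ii) For every problem satisfying (H1)–(H3), a deterministic method finds an $\varepsilon$-KKT point, with its scenarios and multipliers, using at most $Cm\mathcal N$ evaluation calls and no kernel calls.*

In (i), the method is not required to output scenarios or multipliers. We do not claim that the factor $m$ in (ii) is necessary.

We first build one block of the hard problem. Fix nondecreasing $C^\infty$ functions $\Psi:\mathbb R\to[0,1]$ and $\Phi:\mathbb R\to[0,7]$ such that

$$
\Psi=0\text{ on }(-\infty,1],\qquad\Psi=1\text{ on }[2,\infty),\qquad\Phi'=1\text{ on }[-3,3],\qquad\Phi'=0\text{ outside }[-4,4].
$$

Let $T\ge2$ be an integer and $\gamma=(2T)^{-1/2}\le1/2$. For $y\in\mathbb R^T$ and $1\le i\le T$, set

$$
\rho_i(y)=\sum_{l\ge i}(y_l-\gamma)_+^2,\qquad w_i(y)=(1-\rho_i(y))_+^2,\qquad h_i(y)=7-\Psi(y_{i-1}/\gamma)\Phi(y_i/\gamma),
$$

where $\Psi(y_0/\gamma)$ means $1$. The functions $w_i$ and $h_i$ are nonnegative and nonincreasing in every coordinate. Put

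$$
r(y)=\frac1T\sum_{i=1}^Tw_i(y)h_i(y),\qquad A(\alpha)=(2\alpha-1)_+^2,
$$

$$
Q(b,\alpha,y)=140(1-\alpha)^2+b(1-A(\alpha))+A(\alpha)\big(r(y)+bw_T(y)\big). \tag{3.1}
$$

Along a suitable long segment, one factor $h_i$ gives a linear decrease for a very short time. After that time the factors $w_i$ take over through their quadratic terms.

Call a function *controlled* if its values, its gradient and the Lipschitz constant of its gradient are bounded by an absolute constant. Sums and products of boundedly many controlled functions are controlled.

**Lemma 3.2.** *On $[0,7]\times[0,1]\times\mathbb R^T_+$, the following statements hold.*

*(i) $Q$ is nonnegative and controlled, and $Q(b,1,2e_T)=0$, where $e_i$ denotes the $i$th unit vector.*

*(ii) Given $y,y'\in\mathbb R^T_+$, let $k_0$ be the largest index with $\max\{y_{k_0},y'_{k_0}\}>\gamma$, or $0$ if there is none. Let $k=\min\{k_0+1,T\}$. There is $y^+\in\mathbb R^T_+$, determined by $k$ and $y_1,\dots,y_k$ and supported on $\{1,\dots,k\}$, such that $\|y^+\|\le242\sqrt T$ and*

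$$
Q\big(b,(1-\tau)\alpha+\tau\alpha',(1-\tau)y+\tau y^+\big)\le(1-\tau)Q(b,\alpha,y)+\tau Q(b,\alpha',y') \tag{3.2}
$$

*for all $b\in[0,7]$ and $\alpha,\alpha',\tau\in[0,1]$.*

**Proof.** (i) Nonnegativity is clear, and all $w_i$ vanish at $2e_T$.

We have $\nabla w_i=-4(1-\|u\|^2)_+u$, where $u_l=(y_l-\gamma)_+$ for $l\ge i$ and $u_l=0$ otherwise. Hence each $w_i$ is controlled.

The first and second derivatives of $h_i$ are bounded by $C/\gamma$ and $C/\gamma^2$. Each $h_i$ involves at most two coordinates, and each coordinate occurs in at most two of the $h_i$. Thus, for $|t_i|\le1$ and $\delta=\|y-\tilde y\|$,

$$
\sum_i|h_i(y)-h_i(\tilde y)|\le\frac{C\sqrt T\delta}{\gamma},\qquad
\Big\|\sum_it_i\nabla h_i(y)\Big\|\le\frac{C\sqrt T}{\gamma},\qquad
\Big\|\sum_it_i\big(\nabla h_i(y)-\nabla h_i(\tilde y)\big)\Big\|\le\frac{C\delta}{\gamma^2}.
$$

Both $\sqrt T/\gamma$ and $\gamma^{-2}$ are at most $2T$. The product rule shows that $r$ is controlled, and hence so is $Q$.

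(ii) *Step 1: removing a common constant.* If $k=T$, put $P=r+bw_T$ and $\beta=0$. If $k<T$, put

$$
P=\frac1T\sum_{i\le k}w_ih_i,\qquad\beta=b+\frac{7(T-k)}T.
$$

In the second case, $w_i=1$ and $h_i=7$ for all $i>k$, both at $y$ and at $y'$. These are the largest possible values. So in both cases

$$
r+bw_T\le\beta+P\quad\text{everywhere, with equality at }y\text{ and }y'. \tag{3.3}
$$

Also, $0\le P\le14$, and $P$ is nonincreasing in every coordinate.

*Step 2: shortening $y$.* Define $\bar y\le y$ as follows. Set the coordinates beyond $k$ to zero. They were at most $\gamma$, so $P$ does not change.

If some $\rho_j(y)\ge1$, take the largest such $j$, and note that $j\le k_0$. Set the coordinates before $j$ to zero and replace $y_j$ by $\min\{y_j,2\}$. The weights $w_1,\dots,w_j$ remain zero. The later terms of $P$ do not change, because $\Psi(y_j/\gamma)$ does not.

Thus $P(\bar y)=P(y)$. Since $\rho_{j+1}(y)<1$ (with $\rho_{T+1}=0$, and $j=0$ if no such index exists), we also have $\|\bar y\|\le2+1+\gamma\sqrt T\le4$.

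*Step 3: the endpoint.* Let $i_0$ be the largest index with $\bar y_{i_0}\ge2\gamma$, or $0$ if there is none. Then $i=\min\{i_0+1,T\}$ satisfies $i\le k$. Put

$$
\nu=56/\gamma,\qquad d=\nu e_i+2\nu e_k,\qquad y^+=\bar y+d.
$$

This vector has the stated support and dependence, and $\|y^+\|\le4+168\sqrt{2T}\le242\sqrt T$. We claim that

$$
P(\bar y+\tau d)\le(1-\tau)^2P(\bar y),\qquad 0\le\tau\le1. \tag{3.4}
$$

Suppose first that $i_0<T$ and $\tau\le\gamma/\nu$. Then $\Psi(\bar y_{i-1}/\gamma)=1$, and $\bar y_l<2\gamma$ for all $l\ge i$. Hence $w_i(\bar y)\ge(1-T\gamma^2)^2=1/4$, and $h_i$ decreases by at least $\tau\nu/\gamma$. No factor in $P$ increases. So $P$ decreases by at least

$$
\frac{\tau\nu}{4T\gamma}=28\tau\ge2\tau P(\bar y),
$$

which proves (3.4) in this case.

In the remaining cases, the term $(\bar y_k-\gamma)_+^2$ increases by at least $\tau$.

- If $\tau\ge\gamma/\nu$, then by convexity and $\bar y_k\ge0$ the increase is at least $(2\tau\nu-\gamma)^2\ge(\tau\nu)^2\ge56\tau$.
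- If $i_0=T$, then $k=T$ and $\bar y_k\ge2\gamma$, so the increase is at least $4\gamma\nu\tau$.

Now $(1-\rho-\tau)_+\le(1-\tau)(1-\rho)_+$ for $\rho\ge0$. Hence each of $w_1,\dots,w_k$ falls to at most $(1-\tau)^2$ times its value. Every term of $P$ contains one of these weights, and (3.4) follows.

The point $y_\tau=(1-\tau)y+\tau y^+$ satisfies $y_\tau\ge\bar y+\tau d$. Therefore $P(y_\tau)\le(1-\tau)^2P(y)$.

*Step 4: moving $\alpha$.* Write $\alpha_\tau=(1-\tau)\alpha+\tau\alpha'$ and $\delta=\alpha'-\alpha$. The function $A$ is convex and $A(\alpha')\le2A(\alpha)+8\delta^2$. So $A(\alpha_\tau)\le(1+\tau)A(\alpha)+8\tau\delta^2$, and

$$
A(\alpha_\tau)P(y_\tau)\le(1-\tau)A(\alpha)P(y)+112\,\tau(1-\tau)\delta^2. \tag{3.5}
$$

Let $H(\alpha)=140(1-\alpha)^2+b(1-A(\alpha))+\beta A(\alpha)$. Since $4\alpha^2-A(\alpha)$ is convex and $b\le7$, the function $H(\alpha)-112\alpha^2$ is convex. Hence

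$$
H(\alpha_\tau)\le(1-\tau)H(\alpha)+\tau H(\alpha')-112\,\tau(1-\tau)\delta^2. \tag{3.6}
$$

By (3.3),

$$
Q(b,\alpha_\tau,y_\tau)\le H(\alpha_\tau)+A(\alpha_\tau)P(y_\tau),\quad Q(b,\alpha,y)=H(\alpha)+A(\alpha)P(y),\quad Q(b,\alpha',y')\ge H(\alpha').
$$

Adding (3.5) and (3.6) gives (3.2). $\square$

Next we join $N$ blocks so that they must be traversed one after another.

**Lemma 3.3.** *There is an absolute constant $C_0$ with the following property. For integers $N\ge1$ and $T\ge2$, there are a compact convex set $V$ and a finite family of functions $g_\sigma:\mathbb R^n\times V\to\mathbb R$ with kernels $\eta_\sigma$, in dimensions polynomial in $NT$, such that the following hold for $\phi_\sigma=\max_{v\in V}g_\sigma(\cdot,v)$.*

*(i) $V$ has diameter at most $500\sqrt T$ and is invex with kernel $\eta_\sigma$. Every $g_\sigma(x,\cdot)$ is preconcave with this kernel.*

*(ii) $g_\sigma$ and $\phi_\sigma$ are Lipschitz and $C_0$-smooth, $\phi_\sigma(0)\le0$, and $\phi_\sigma\ge-7N$.*

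*(iii) If $\sigma$ is uniformly random, the output $x$ of any method making at most $NT$ calls to $g_\sigma$ and $\eta_\sigma$ satisfies $\|\nabla\phi_\sigma(x)\|\ge1/2$ with probability at least $9/10$.*

**Proof.** For $\xi,\alpha\in\mathbb R^N$ and $y^1,\dots,y^N\in\mathbb R^T$, define

$$
F(\xi)=-\sum_{j=1}^N\Psi(\xi_{j-1})\Phi(\xi_j),\qquad
a_j(\xi)=\Psi(\xi_{j-1})\Big(1-\sum_{l\ge j}(2\xi_l-1)_+^2\Big)_+^2,
$$

$$
G=F(\xi)-\sum_{j=1}^Na_j(\xi)\,Q\big(7-\Phi(\xi_j),\alpha_j,y^j\big), \tag{3.7}
$$

where $\Psi(\xi_0)$ means $1$. If $a_j(\xi)\ne0$ and $j\ge2$, then $\xi_{j-1}>1$, so $a_1,\dots,a_{j-1}$ vanish. Thus at most one $a_j$ is nonzero at each point.

List the $M=N(T+2)$ variables of $G$ in the order

$$
(\zeta_1,\dots,\zeta_M)=(\alpha_1,y^1_1,\dots,y^1_T,\xi_1,\ \alpha_2,y^2_1,\dots,y^2_T,\xi_2,\ \dots,\xi_N).
$$

We hide each variable in its own group of $p$ ambient coordinates, where $p$ is chosen below. The ambient variables are $x\in\mathbb R^{Np}$ and $v=(\boldsymbol\alpha,\mathbf y)\in V$, where

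$$
V=\big\{\boldsymbol\alpha\in\mathbb R_+^{Np}:\textstyle\sum_l\boldsymbol\alpha_l\le1\big\}\times\big\{\mathbf y\in\mathbb R_+^{NTp}:\|\mathbf y\|\le350\sqrt T\big\}.
$$

Let $R=C_1\sqrt N$, where $C_1\ge1$ is a large absolute constant, and let $\pi(x)=(1-\Psi(\|x\|/R))x$. An index $\sigma\in\{1,\dots,p\}^M$ selects one coordinate from each group. It reads $\xi$ from $\pi(x)$, $\alpha$ from $\boldsymbol\alpha$, and the $y^j$ from $\mathbf y$. Put

$$
g_\sigma(x,v)=G(\zeta)+\omega(x),\qquad
\omega(x)=\begin{cases}\|x\|^2/8,&\|x\|\le R,\\ R\|x\|/4-R^2/8,&\|x\|\ge R.\end{cases}
$$

(i) Both factors of $V$ lie in nonnegative orthants, so the squared diameter is at most $2+2\cdot350^2T\le500^2T$.

Given $v,v'\in V$, call block $j$ *active* if $\max\{\alpha_j,\alpha_j'\}>1/2$. At most two blocks are active. In the selected coordinates of each active block, place the vector $y^+$ that Lemma 3.2 assigns to the pair $y^j,y'^{\,j}$. Set all other coordinates to zero, and call the result $\mathbf y^+$. Define

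$$
\eta_\sigma(v',v)=(\boldsymbol\alpha',\mathbf y^+)-v.
$$

Since $242\sqrt2\le350$, the endpoint $(\boldsymbol\alpha',\mathbf y^+)$ lies in the convex set $V$. Hence $V$ is invex.

Inequality (3.2) holds in each active block. It also holds in each inactive block, because there $A$ vanishes along the whole segment and $Q=140(1-\alpha)^2+b$. Multiplying these inequalities by $a_j(\xi)\ge0$ and summing proves preconcavity for every $x$.

(ii) The function $F$ is $C$-smooth, with $\|\nabla F\|\le C\sqrt N$ and $-7N\le F\le0$. Each term of the sum in (3.7) is controlled. Its gradient vanishes wherever $a_j=0$, because $a_j\ge0$. So at most two of these terms contribute to the difference of gradients at any two points. Thus $G$ is $C$-smooth with $\|\nabla G\|\le C\sqrt N$ on the relevant domain.

The derivative of $\pi$ is bounded by $C$ and is $(C/R)$-Lipschitz. The function $\omega$ is Lipschitz and $\frac14$-smooth. Hence $g_\sigma$ is Lipschitz and $C_0$-smooth.

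If $a_j(\xi)\ne0$, the choice $\alpha_j=1$, $y^j=2e_T$ makes the nonnegative sum in (3.7) vanish. Therefore

$$
\phi_\sigma(x)=F(\xi)+\omega(x),
$$

and the remaining assertions follow.

(iii) We first show that

$$
\xi_N<2\quad\Longrightarrow\quad\|\nabla\phi_\sigma(x)\|\ge1/2. \tag{3.8}
$$

If $\|x\|\ge R$, the gradient has norm at least $R/4-C\sqrt N$, which is at least $1/2$ for large $C_1$. If $\|x\|<R$, take the first $j$ with $\xi_j<2$. Then $\Psi(\xi_{j-1})=1$, and the partial derivative in the selected coordinate is at most $-\Phi'(\xi_j)+\xi_j/4\le-1/2$.

Next fix $1\le q\le M$. We need two facts.

(a) *On the set where $\zeta_l\le\gamma$ for all $l\ge q$, the function $G$ depends only on $\zeta_1,\dots,\zeta_q$.*

Let $\zeta_q$ be one of $\alpha_J,y^J_1,\dots,y^J_T,\xi_J$. Combine the $j$th terms of $F$ and of the sum in (3.7). Since $\xi_l\le1/2$ for $l\ge J$, the combined terms with $j>J$ vanish, and those with $j<J$ involve only variables before $\alpha_J$. Moreover, $a_J=\Psi(\xi_{J-1})$. This settles the case $\zeta_q=\xi_J$.

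Otherwise $w_T(y^J)=1$. Then $\xi_J$ cancels, and the $J$th combined term equals

$$
-\Psi(\xi_{J-1})\big[7+140(1-\alpha_J)^2+A(\alpha_J)r(y^J)\big].
$$

If $\zeta_q=\alpha_J$, then $A(\alpha_J)=0$. If $\zeta_q=y^J_i$, then $r(y^J)$ depends only on $y^J_1,\dots,y^J_i$. This proves (a).

(b) *Suppose that all selected coordinates of $v$ and $v'$ in positions $l\ge q$ are at most $\gamma$. Then $\mathbf y^+$ is supported on the selected coordinates in positions $l\le q$, and is determined by those coordinates of $v$ and $v'$.*

Indeed, in an active block the variable $\alpha_j$ has position less than $q$, and so does every coordinate exceeding $\gamma$. Hence the index $k$ of Lemma 3.2 has position at most $q$.

Now fix the random seed of the method. Regard its output as query number $NT+1\le M$, adding dummy calls if necessary. Consider a simulated run in which call $q$ is answered with all $\zeta_l$, $l>q$, replaced by zero. This replacement is made in the arguments of $G$, and in the input and output of the rule for $\mathbf y^+$. The answer depends only on $\sigma_1,\dots,\sigma_q$. So simulated query $q$ is independent of $\sigma_q,\dots,\sigma_M$.

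The vectors $\pi(x),v,v'$ occurring in one query have total squared norm at most $C(N+T)$. Hence at most $C(N+T)T$ of their entries are $\ge\gamma$. By a union bound, the probability that some query $q$ has a selected coordinate $\ge\gamma$ in a position $l\ge q$ is at most $CM(N+T)T/p$. Choose $p$, polynomial in $NT$, so that this is at most $1/10$.

Outside this event, facts (a) and (b) show by induction that the simulated and true runs coincide. The gradients agree as well, since the inequalities $\zeta_l<\gamma$ persist near each query. The output then has $\xi_N=\zeta_M<\gamma$, and (3.8) applies. Averaging over the seed finishes the proof. $\square$

The last lemma gives one round of the matching method.

**Lemma 3.4.** *Assume (H1) and (H2). Let $z$ be feasible, $0<\varepsilon\le\ell D$ and $\mu=\varepsilon^2/(16\ell)$. With at most $Cm\ell D^2/\mu$ evaluation calls, one can find either scenarios and multipliers satisfying (2.3) at $z$, or a feasible $x$ with*

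$$
f^L(x)\le f^L(z)-\mu,\qquad f^U(x)\le f^U(z)-\mu.
$$

**Proof.** Treat $g_{m+1}=f^L-f^L(z)$ and $g_{m+2}=f^U-f^U(z)$ as constraints with one-point uncertainty sets. Write $\phi_i=\max_{v\in V_i}g_i(\cdot,v)$. Differentiating the preconcavity inequality at $\tau=0$ and using $v+\eta_i(v',v)\in V_i$ gives

$$
\phi_i(x)-g_i(x,v)\le\Gamma_i(x,v):=\max_{\hat v\in V_i}\langle\nabla_vg_i(x,v),\hat v-v\rangle. \tag{3.9}
$$

Let $B$ be the closed ball of radius $D$ about $z$. The function $c_i(x,v)=g_i(x,v)+\ell\|x-z\|^2$ is $\ell$-strongly convex and $3\ell$-smooth in $x$. We maintain scenarios $v_i$ and affine functions $a_i$ such that

$$
E_i:=c_i(\cdot,v_i)-a_i\ge0\ \text{ on }\mathbb R^n,\qquad
\sqrt{E_i}\le48\sqrt\ell D\ \text{ and }\ \Gamma_i(\cdot,v_i)\le4\ell D^2\ \text{ on }B. \tag{3.10}
$$

*Initialization.* Compute $p_i^0=\nabla_vg_i(z,v_i^0)$ at an arbitrary $v_i^0\in V_i$, and let $v_i$ maximize $\langle p_i^0,\cdot\rangle$ on $V_i$. With a second call, let $a_i$ be the tangent affine function of $c_i(\cdot,v_i)$ at $z$. The conditions on $E_i$ follow from convexity and (2.1).

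On $B\times V_i$ we have $\|\nabla_vg_i-p_i^0\|\le2\ell D$. So, for $x\in B$, every maximizer in (3.9) maximizes $\langle p_i^0,\cdot\rangle$ up to an error $2\ell D^2$. Every scenario used below is a convex combination of such maximizers and the initial $v_i$. This proves the bound on $\Gamma_i$ throughout.

*Stopping test.* Put

$$
l_i=a_i+\tfrac\ell2\|\cdot-z\|^2+\mu,\qquad
W=\inf\Big\{\sum_{i=1}^{m+2}\frac{-1}{l_i(\xi)}:\ \xi\in B,\ l_i(\xi)<0\text{ for all }i\Big\}\in[0,\infty].
$$

Suppose that $W\ge(m+2)/\mu$. Then $\max_il_i\ge-\mu$ on $B$. Theorem 2.2 gives convex weights $\lambda_i$ with $\sum_i\lambda_il_i\ge-\mu$ on $B$. For $\Lambda=\sum_i\lambda_ig_i(\cdot,v_i)$, it follows from (2.1) and (3.10) that

$$
\Lambda(z)+\langle\nabla\Lambda(z),u\rangle+2\ell\|u\|^2\ge-2\mu\qquad(\|u\|\le D).
$$

Feasibility gives $g_i(z,v_i)\le0$ for all $i$. Taking $u=0$ yields the second inequality in (2.3). Taking $u$ opposite to $\nabla\Lambda(z)$, with norm $\varepsilon/(4\ell)$, yields the first. In this case we stop.

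Otherwise, the infimum is attained at some $x\in B$. With $s_i=-l_i(x)>0$, optimality gives

$$
\sum_is_i^{-2}\langle\nabla l_i(x),\xi-x\rangle\ge0\qquad(\xi\in B). \tag{3.11}
$$

Make a call at $x$ and the current scenarios. If $E_i(x)+\Gamma_i(x,v_i)\le s_i$ for all $i$, then (3.9) gives $\phi_i(x)\le a_i(x)+s_i\le-\mu$ for all $i$. We then return $x$.

*Update.* Otherwise, choose an index $i$ violating this test, and drop it from the notation. Put $e=E(x)$, $q=\nabla E(x)$ and $\Gamma=\Gamma(x,v)$, so that $e+\Gamma>s$. Let $\hat v$ attain the maximum in (3.9), and let $\theta=\Gamma/(12\ell D^2)\le1/3$. Writing $u=\xi-x$, set

$$
v^+=v+\theta(\hat v-v),\qquad
a^+(\xi)=a(\xi)+\frac{e+\langle q,u\rangle}{6}+\frac{\Gamma^2}{24\ell D^2}.
$$

The other indices are left unchanged.

We check (3.10). Smoothness, strong convexity and $E\ge E/6$ give

$$
c(\xi,v^+)\ge c(\xi,v)+\theta\Gamma-\ell\theta D\|u\|-\tfrac\ell2\theta^2D^2,\qquad
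E(\xi)\ge\frac{e+\langle q,u\rangle}{6}+\frac\ell{12}\|u\|^2.
$$

Moreover, $\frac\ell{12}\|u\|^2-\ell\theta D\|u\|\ge-3\ell\theta^2D^2$ and $\theta\Gamma-6\ell\theta^2D^2=\Gamma^2/(24\ell D^2)$. Hence $E^+=c(\cdot,v^+)-a^+\ge0$.

By (2.1), $E^+(x)\le\frac56e+\theta\Gamma+\frac\ell2\theta^2D^2\le\frac56e+2\ell D^2$. Since $\sqrt{E^+}$ is $\sqrt{3\ell/2}$-Lipschitz,

$$
\sup_B\sqrt{E^+}\le\tfrac{11}{12}\sqrt e+4\sqrt\ell D\le48\sqrt\ell D.
$$

So (3.10) is preserved.

*Progress.* By (2.2), $\|q\|^2\le6\ell e$. Hence $\langle q,u\rangle/6\ge-e/12-\frac\ell2\|u\|^2$, and

$$
l^+(\xi)\ge l(x)+\langle\nabla l(x),u\rangle+\frac e{12}+\frac{\Gamma^2}{24\ell D^2}
\ge l(x)+\langle\nabla l(x),u\rangle+\frac{s^2}{C\ell D^2}.
$$

The last step uses $e\le48^2\ell D^2$ and $e+\Gamma>s$. The unchanged functions $l_j$ lie above their tangents at $x$.

The function $t\mapsto-1/t$ is convex for $t<0$ and has slope $s_j^{-2}$ at $-s_j$. Summing its tangent inequalities and using (3.11), we obtain

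$$
W^+\ge W+\frac1{C\ell D^2}.
$$

The procedure therefore stops after at most $1+C(m+2)\ell D^2/\mu$ updates. $\square$

**Proof of Theorem 3.1.** (i) Put

$$
s=\frac{20C_0\varepsilon}{\ell},\qquad N=\Big\lfloor\frac{C_0\Delta}{7\ell s^2}\Big\rfloor,\qquad T=\Big\lfloor\Big(\frac{D}{500s}\Big)^2\Big\rfloor.
$$

If $c$ is small enough, then $N\ge1$, $T\ge2$ and $c\mathcal N\le NT\le C\mathcal N$. Rescale the family of Lemma 3.3 by

$$
g(x,v)=\frac{\ell s^2}{C_0}\,g_\sigma(x/s,v/s),\qquad\eta(v',v)=s\,\eta_\sigma(v'/s,v/s),\qquad v,v'\in sV.
$$

Consider the problem in Case 2 with any $K\ge2\varepsilon$ and the starting point $(0,0)$. Lemma 3.3 gives (H1)–(H3) and shows that $\phi$ is $\ell$-smooth. The direction of increasing $t$ verifies the ENMFCQ everywhere.

Suppose that $(x,t)$ is an $\varepsilon$-KKT point with scenario $v$. The $t$-component of (2.3) gives $|\lambda^L+\lambda^U-\lambda_1|\le1/2$. So $\lambda_1$ and $\lambda^L+\lambda^U$ are both at least $1/4$. Since $\phi(x)\le Kt$, it follows that

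$$
\|\nabla_xg(x,v)\|\le4\varepsilon,\qquad\phi(x)-g(x,v)\le4\varepsilon^2/\ell.
$$

The function $\phi-g(\cdot,v)$ is nonnegative and $2\ell$-smooth. By (2.2), its gradient at $x$ has norm at most $4\varepsilon$. Hence $\|\nabla\phi(x)\|\le8\varepsilon$.

On the other hand, by Lemma 3.3(iii), the output of a method making at most $NT$ calls satisfies

$$
\|\nabla\phi(x)\|\ge\frac{\ell s}{2C_0}=10\varepsilon \tag{3.12}
$$

with probability at least $9/10$ over $\sigma$ and the seed. The same probability bound then holds for some fixed $\sigma$. This proves (i).

(ii) Apply Lemma 3.4 repeatedly, starting from $x_0$. Every round that does not certify its starting point produces a feasible point and lowers $f^L$ by at least $\mu$. By (H3), there are at most $1+\Delta/\mu$ rounds. The total number of calls is at most

$$
\Big(1+\frac\Delta\mu\Big)\frac{Cm\ell D^2}{\mu}\le Cm\mathcal N.\qquad\square
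$$

**Remark 3.5.** The criterion used in [7,8] is $2\ell\|x-\hat x\|\le\varepsilon$, where $\hat x$ minimizes $\phi+\ell\|\cdot-x\|^2$. In our hard problems $\phi$ is $\ell$-smooth, so this criterion implies $\|\nabla\phi(x)\|\le3\varepsilon/2$. By (3.12), it also requires $\Omega(\ell^3D^2\Delta\varepsilon^{-4})$ calls. Thus, for the same task, passing from concavity to preconcavity raises the required number of calls by a factor of order $1/\varepsilon$, up to the logarithms in the concave upper bounds.
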